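# SHARP GAPS IN KARUSH-KUHN-TUCKER CONDITIONS AND DUALITY FOR CONVEX SET OPTIMIZATION PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when optimality of a set is certified at only $k$ of its points. The setting is convex set optimization with closed data, mixed constraints and Robinson's constraint qualification, at strict minimal solutions whose value is generated by a compact set below a reference point. The gap is the dilation about that point needed for Karush-Kuhn-Tucker multipliers to exist. With $q$ objectives, its worst value is exactly $q/k$ for $k\le\sqrt q$, is asymptotic to $\max\{q/k,\sqrt q/2\}$ for $k=o(q)$, and remains of order $\sqrt q$ for polynomially bounded $k\ge\sqrt q$. The Mond-Weir and Wolfe duals, evaluated at their $k$ points, have the same gap if the problem is linear or its feasible set is weakly compact. No weak duality scheme with certificates of polynomial bit length improves the order $\sqrt q$.

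**Keywords.** Set optimization; Strict minimal solutions; Karush-Kuhn-Tucker conditions; Mond-Weir duality; Wolfe duality; Volume sampling.

**2020 Mathematics Subject Classification.** 90C46, 90C29, 52A27.

## 1. INTRODUCTION

The set approach to set-valued optimization compares whole values of the objective map [14]. It is suited to decisions that leave a menu of outcomes for later choice [9]. Derivatives of a set-valued map, however, are taken at individual points of its graph. Tung, Khai, Hung and Ngoc [16] obtained Karush-Kuhn-Tucker (KKT) conditions and Mond-Weir and Wolfe duality for problems with mixed constraints from derivatives at one point. Their necessary conditions and strong duality theorems require an *ideal point*, that is, an element of the optimal value that dominates all the others.

Several works avoid this requirement. The Fermat rule of [5] uses a closed convex hull over all weakly minimal points of the value, and the duality theory of [10] concerns the lattice infimum. The work closest to ours is that of Eichfelder, Quintana and Rocktäschel [7], who represent a value by $k$ of its points. Their general accuracy estimate takes $k$ to be a covering number. For convex graphs and $n$ decision variables they show, under mild assumptions, that $n+1$ points suffice. These results leave open what a prescribed number of points can certify when the decision space is large or infinite dimensional.

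We answer this question under the convexity, regularity and compactness assumptions of Section 2. For each optimal value $A$, we identify the worst gap over all problems having that value (Theorem 3.1). It equals $1$ precisely when $A$ is generated by $k$ points, so the ideal point in [16] is unavoidable. Our main result, Theorem 3.3, concerns the worst gap $\Gamma(k,q)$ with $q$ objectives:

- $\Gamma(k,q)=q/k$ whenever $k\le\sqrt q$;
- $\Gamma(k,q)=(1+o(1))\max\{q/k,\sqrt q/2\}$ if $q\to\infty$ and $k=o(q)$;
- $\Gamma(k,q)$ has order $\sqrt q$ if $\sqrt q\le k\le q^a$, with $a$ fixed;
- a bounded gap requires exponentially many points.

The upper bounds hold for all solid pointed ordering cones and all Banach decision spaces. The lower bounds hold for linear problems with the componentwise order. Theorem 4.2 shows that the barrier of order $\sqrt q$ applies to every weak duality scheme with certificates of polynomial bit length.

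A factor of order $\sqrt q$ is known in related settings, with at least $q$ points. In two-stage robust optimization it is obtained from a dominating simplex [3, 4]; see also [8] for scenario reduction. For symmetric convex bodies, $4q$ pairs of vertices give the factor $3\sqrt q$ [2, Lemma 3.1]. Here $\lceil\sqrt q\rceil$ points give the factor $\sqrt q$, and the loss for every smaller number is found exactly. The main new ingredient is an inequality for volume sampling [6] from a John decomposition [11]. The bound for very large $k$ uses Barvinok's tensor method [2]. The lower bounds use classical codes [12] and a fooling set argument [13], in the spirit of the lower bounds for sketching valuations in [1].

Section 2 fixes the assumptions. Section 3 treats the KKT conditions and their gaps, and Section 4 treats duality.

## 2. PRELIMINARIES

Let $X,Y,Z,W$ be real Banach spaces with $Y\ne\{0\}$. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and let $D\subset Z$ be a closed convex cone. Their positive polar cones are $C^+$ and $D^+$. Fix $\tilde c\in\operatorname{int}C$ and put
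$$\Lambda:=\{c^*\in C^+\mid\langle c^*,\tilde c\rangle=1\}.$$
This set is bounded and weak$^*$ compact, and it generates $C^+$. For $A,B\subset Y$, the lower set less relations are
$$A\preceq B\iff B\subset A+C,\qquad A\prec B\iff B\subset A+\operatorname{int}C.$$
A chain of these relations containing one $\prec$ implies $\prec$.

Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:X\rightrightarrows W$, write $F_+=F+C$ and $G_+=G+D$. The problem under study is
$$(P):\quad \preceq\text{-}\min F(x)\quad\text{s.t.}\quad x\in\Omega:=\{x\mid G(x)\cap(-D)\neq\emptyset,\ 0\in H(x)\}.$$
A point $\bar x\in\Omega$ is a *strict minimal solution* if no $x\in\Omega$ satisfies $F(x)\prec F(\bar x)$.

**Definition 2.1.** The problem $(P)$ is *regular* if the graphs of $F_+,G_+,H$ are closed and convex and Robinson's condition holds:
$$\operatorname{cone}\bigcup_{x\in\operatorname{dom}F}\big(G_+(x)\times H(x)\big)=Z\times W.\tag{2.1}$$
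It is *linear* if the spaces are finite dimensional and the cones and these graphs are polyhedral.

**Definition 2.2.** A set $A\subset-C$ is *admissible* if it is compact, convex and meets $-\operatorname{int}C$. A point $\bar x$ *has value* $A$ if $F_+(\bar x)=A+C$.

The origin thus serves as a reference point, and $\lambda A$ improves on $A$ by the factor $\lambda>1$. If $(P)$ is regular and $F(\bar x)$ is nonempty and compact, a translation of $F$ places $F(\bar x)$ in $-\operatorname{int}C$. Its closed convex hull is then an admissible value of $\bar x$.

For nonempty compact $S\subset-C$, define the continuous function
$$h_S(c^*):=\max_{y\in S}|\langle c^*,y\rangle|=-\min_{y\in S}\langle c^*,y\rangle,\qquad c^*\in\Lambda.$$
If $A$ is admissible, then $h_A>0$. Let $P,S\subset-C$ be nonempty and compact, with $P$ convex. Separating points from $P+C$ and from $P+\operatorname{int}C$ gives
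$$P\preceq S\iff h_P\ge h_S\text{ on }\Lambda,\qquad P\prec S\iff h_P>h_S\text{ on }\Lambda.\tag{2.2}$$
In such expressions a tuple is identified with the set of its entries.

If $\Phi$ has a convex graph containing $(x,r)$, its contingent derivative $D\Phi(x,r)$ has the graph $\operatorname{cl}\operatorname{cone}(\operatorname{gr}\Phi-(x,r))$. Hence, for a continuous linear functional $\varphi$,
$$\varphi\ge0\text{ on }D\Phi(x,r)(X)\iff\varphi\ge\varphi(r)\text{ on }\Phi(X).\tag{2.3}$$

**Lemma 2.1.** (Robinson-Ursescu [15, 17]) *If a set-valued map between Banach spaces has a closed convex graph, then the algebraic interior of its range equals the interior of its range.*

**Lemma 2.2.** (John [11]) *Let a compact set $K$ span a space of finite dimension $d\ge1$. There are an inner product $(\cdot|\cdot)$ whose unit ball contains $K$, unit vectors $u_1,\dots,u_n\in K$ with $n\le d(d+1)/2$, and weights $\alpha_i>0$ such that $\sum_i\alpha_i\,u_i\otimes u_i$ is the identity. Consequently, $\sum_i\alpha_i=d$, and every linear functional $f$ satisfies*
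$$\max_K f^2\le\sum_i\alpha_if(u_i)^2.\tag{2.4}$$

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

For an integer $k\ge1$, set
$$\Phi(x):=F_+(x)^k\times G_+(x)\times H(x),\qquad R:=\Phi(X).$$

**Definition 3.1.** Let $\bar x\in\Omega$ have admissible value $A$, and let $\lambda>0$. The condition $\mathrm{KKT}_k(\lambda)$ holds if there are $S=(\bar y_1,\dots,\bar y_k)\in A^k$, functionals $c_i^*\in C^+$ not all zero, $d^*\in D^+$ and $w^*\in W^*$ such that
$$\sum_{i=1}^k\langle c_i^*,y_i-\lambda\bar y_i\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\quad\forall(y_1,\dots,y_k,z,w)\in R.\tag{3.1}$$
The *gap* $g_k(\bar x)$ is the infimum of such $\lambda$, with $\inf\emptyset=+\infty$.

**Remark 3.1.** Let $(P)$ be regular and $\bar z\in G(\bar x)\cap(-D)$. By (2.3), inequality (3.1) with $\lambda=1$ says that $\langle d^*,\bar z\rangle=0$ and that $(c_1^*,\dots,c_k^*,d^*,w^*)$ is nonnegative on $D\Phi(\bar x,S,\bar z,0)(X)$. For $k=1$, this is the KKT condition of [16, Proposition 3.1].

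### 3.1. Necessary and Sufficient Optimality Conditions

**Proposition 3.1.** *Let $(P)$ be regular and let $\bar x\in\Omega$ have admissible value $A$. For $S\in A^k$ and $\lambda>0$, the following are equivalent:*

(a) *there are multipliers as in Definition 3.1 satisfying (3.1);*

(b) *no $x\in\Omega$ satisfies $F(x)\prec\lambda S$;*

(c) $(\lambda S,0,0)\notin\operatorname{int}R$.

*Moreover, $g_k(\bar x)\ge1$, and $\mathrm{KKT}_k(\lambda)$ holds if and only if $\lambda\ge g_k(\bar x)$.*

*Proof.* We first show that $0\in\operatorname{int}R$. Take $(v_1,\dots,v_k,z,w)\in Y^k\times Z\times W$. By (2.1), there are $t>0$, $x\in X$ and $y\in F(x)$ with $t(z,w)\in G_+(x)\times H(x)$. Since $0\in\operatorname{int}F_+(\bar x)$, all the points $s(tv_i-y)/(1-s)$ lie in $F_+(\bar x)$ for small $s>0$. Convexity gives
$$st(v_1,\dots,v_k,z,w)\in\Phi((1-s)\bar x+sx).$$
Thus $0$ is in the algebraic interior of $R$, and Lemma 2.1 applies.

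(a)⇒(b). Suppose that $x\in\Omega$ and $F(x)\prec\lambda S$. Choose $y_i\in F(x)\cap(\lambda\bar y_i-\operatorname{int}C)$ and $z=w=0$. The left side of (3.1) is then negative.

(b)⇒(c). If (c) fails, there are $\varepsilon>0$ and $x$ with $(\lambda\bar y_1-\varepsilon\tilde c,\dots,\lambda\bar y_k-\varepsilon\tilde c,0,0)\in\Phi(x)$. Then $x\in\Omega$ and $F(x)\prec\lambda S$.

(c)⇒(a). Separation gives a nonzero continuous functional satisfying (3.1). Since $R+(C^k\times D\times\{0\})\subset R$, we have $c_i^*\in C^+$ and $d^*\in D^+$. If all $c_i^*$ vanished, the functional would be nonnegative near $0$ and hence zero.

Finally, $R$ is convex, $0\in\operatorname{int}R$ and $(S,0,0)\in R$. Therefore (c) fails for $\lambda<1$ and persists when $\lambda$ increases. It is also a closed condition in $(\lambda,S)$, and $A^k$ is compact. This proves the last assertion. $\square$

The following quantity depends only on the value and the cone.

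**Definition 3.2.** For admissible $A$, let $\gamma_k(A)$ be the infimum of all $\gamma>0$ for which some random tuple $S\in A^k$, taking finitely many values, satisfies
$$\gamma\,\mathbb E\,h_S(c^*)\ge h_A(c^*)\quad\forall c^*\in\Lambda.$$

Clearly $\gamma_k(A)\ge1$, and a point of $A\cap(-\operatorname{int}C)$ shows that $\gamma_k(A)$ is finite.

We next construct the problems used in the general lower bounds. Let $A$ be admissible, and let $T\subset\Lambda$ be compact with
$$A+C=\{y\mid\langle c^*,y\rangle+h_A(c^*)\ge0\ \ \forall c^*\in T\}.$$
The choice $T=\Lambda$ is always possible. If $C=\mathbb R^q_+$ and $A$ is a polytope, any finite subset of $\Lambda$ containing the normalized inner facet normals of $A+C$ will do. For a Radon probability measure $\mu$ on $T$, define $(P_\mu)$ by taking $X=\mathcal C(T)$, $Z=\mathbb R$, $D=\mathbb R_+$, $W=\{0\}$ and
$$F(x)=\{y\mid\langle c^*,y\rangle+x(c^*)\ge0\ \ \forall c^*\in T\},\qquad G(x)=\Big\{\int(x-h_A)\,d\mu\Big\},\qquad H(x)=\{0\}.$$
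Since $\operatorname{dom}F=X$ and $G$ is onto, this problem is regular. It is linear if $C=\mathbb R^q_+$ and $T$ is finite.

**Lemma 3.1.** *In $(P_\mu)$, every nonempty compact $B\subset-C$ satisfies*
$$\exists x\in\Omega:\ F(x)\prec B\iff\int h_B\,d\mu<\int h_A\,d\mu.\tag{3.2}$$
*The point $\bar x=h_A|_T$ is a strict minimal solution with value $A$, and*
$$g_k(\bar x)=\int h_A\,d\mu\ \Big/\max_{S\in A^k}\int h_S\,d\mu.$$

*Proof.* If $F(x)\prec B$, then $x>h_B$ on $T$. Conversely, if $x>h_B$ on $T$, compactness gives $x\ge h_B+\varepsilon$ for some $\varepsilon>0$. Then $B-\varepsilon\tilde c\subset F(x)$, so $F(x)\prec B$. This proves (3.2). Now take $B=A$ and $B=\lambda S$, and use Proposition 3.1. $\square$

**Theorem 3.1.** *Let $A$ be admissible. Every strict minimal solution with value $A$ of a regular problem satisfies $\mathrm{KKT}_k(\gamma_k(A))$. Some regular problem has a strict minimal solution $\bar x$ with value $A$ and $g_k(\bar x)=\gamma_k(A)$.*

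*Proof.* Let $\bar x$ be such a solution, and suppose that $\gamma_k(A)<\lambda<g_k(\bar x)$. There are tuples $S_j\in A^k$ and convex weights $\pi_j$ with $\lambda\sum_j\pi_jh_{S_j}>h_A$. Proposition 3.1 provides $x_j\in\Omega$ with $\lambda\operatorname{conv}S_j\subset F_+(x_j)$. Then $x=\sum_j\pi_jx_j$ is feasible, and
$$P:=\lambda\sum_j\pi_j\operatorname{conv}S_j\subset F_+(x).$$
As $h_P=\lambda\sum_j\pi_jh_{S_j}$, (2.2) gives $F(x)\preceq P\prec A\preceq F(\bar x)$, a contradiction. Hence $g_k(\bar x)\le\gamma_k(A)$.

For the second assertion, consider the convex set
$$\gamma_k(A)\operatorname{conv}\{h_S\mid S\in A^k\}-h_A\subset\mathcal C(\Lambda).$$
It contains no strictly positive function, since otherwise $\gamma_k(A)$ could be decreased. Separate it from the open cone of strictly positive functions. The Riesz representation theorem yields a probability measure $\mu$ such that $\gamma_k(A)\int h_S\,d\mu\le\int h_A\,d\mu$ for all $S\in A^k$. Apply Lemma 3.1 with $T=\Lambda$. $\square$

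**Corollary 3.1.** *Let $A$ be admissible.*

(i) *$\gamma_k(A)=1$ if and only if $A+C=\operatorname{conv}S+C$ for some $S\in A^k$.*

(ii) *A feasible point $\bar x$ with value $A$ of a regular problem is a strict minimal solution if and only if $g_k(\bar x)\to1$ as $k\to\infty$.*

*Proof.* (i) Sufficiency is clear. Suppose that $\gamma_k(A)=1$. For every finite $T\subset\Lambda$, compactness gives $S\in A^k$ with $\sum_Th_S=\sum_Th_A$, and thus $h_S=h_A$ on $T$. The compact sets $\{S\mid h_S(c^*)=h_A(c^*)\}$, $c^*\in\Lambda$, therefore have a common element. Apply (2.2).

(ii) Finite nets of $A$ and the inequality $\min_\Lambda h_A>0$ show that $\gamma_k(A)\to1$. Necessity follows from Theorem 3.1. Conversely, if $F(x)\prec A$ for some $x\in\Omega$, compactness gives $F(x)\prec\lambda A$ for some $\lambda>1$. Then $g_k(\bar x)\ge\lambda$ for all $k$. $\square$

### 3.2. Upper Bounds for the Gap

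Let $s_k$ denote the $k$th elementary symmetric polynomial.

**Lemma 3.2.** *Let $d\ge2$, $1\le k\le d$ and $1\ge\nu_1\ge\dots\ge\nu_d\ge0$. Put $\theta=\min\{k,\sqrt d\}$. Then*
$$1-\binom dk^{-1}s_k(1-\nu_1,\dots,1-\nu_d)\ge\frac\theta d\Big(\nu_1\sum_j\nu_j\Big)^{1/2}.\tag{3.3}$$

*Proof.* The case $\nu_1=0$ is trivial. Otherwise write $\nu_1=b^2$ and $\sum_j\nu_j=a^2$, where $0<b\le1$ and $b\le a\le\sqrt d$. Set $p=(a^2-b^2)/(d-1)$, so that $0\le p\le b^2$. Maclaurin's inequality in the last $d-1$ variables gives
$$\binom dk^{-1}s_k(1-\nu)\le Q(k),\qquad Q(t):=(1-p)^{t-1}\Big[\Big(1-\frac td\Big)(1-p)+\frac td(1-b^2)\Big],$$
with $0^0=1$. Both factors of $Q$ are nonnegative and nonincreasing on $[1,d]$. Hence
$$Q(k)\le Q(\theta)\le\Big(1-\frac\theta d\Big)(1-p)^\theta+\frac\theta d(1-b^2).$$
Since $(1-p)^{\theta-1}\le(1+(\theta-1)p)^{-1}$, we have $1-(1-p)^\theta\ge\theta p/(1+(\theta-1)p)$. The left side of (3.3) is therefore at least
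$$\frac\theta d\left[b^2+\frac{(d-\theta)(a^2-b^2)}{d-1+(\theta-1)(a^2-b^2)}\right].$$
The bracket is at least $ab$ provided that
$$(d-\theta)(a+b)\ge b\big(d-1+(\theta-1)(a^2-b^2)\big),$$
or equivalently $(d-\theta)a\ge(\theta-1)\,b\,(1+a^2-b^2)$.

From $\theta\le\sqrt d$ we get $d-\theta\ge(\theta-1)\sqrt d$. It thus suffices to show that
$$b(1+a^2-b^2)-a\sqrt d\le0.$$
The left side is convex in $a\in[b,\sqrt d]$. At the endpoints it equals $b(1-\sqrt d)$ and $(1-b)(b(1+b)-d)$. Both are nonpositive because $d\ge2$. $\square$

**Proposition 3.2.** *Let a compact set $K$ span a space of finite dimension $d\ge1$, and let $k\ge1$. There is a random tuple $S\in K^k$, taking finitely many values, such that every linear functional $f$ satisfies*
$$\mathbb E\max_{y\in S}|f(y)|\ge\min\Big\{\frac kd,\frac1{\sqrt d}\Big\}\max_{y\in K}|f(y)|.$$

*Proof.* The case $d=1$ is immediate. By repeating points, we may assume that $k\le d$. Take the decomposition of Lemma 2.2. For $I\subset\{1,\dots,n\}$, put $M_I=\sum_{i\in I}\alpha_i\,u_i\otimes u_i$. For a $k$-element subset $J$, put
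$$\pi(J)=\binom dk^{-1}\det\big((u_i|u_j)\big)_{i,j\in J}\prod_{i\in J}\alpha_i.$$
By the Cauchy-Binet formula, $\binom dk\sum_{J\subset I}\pi(J)$ is $s_k$ of the eigenvalues of $M_I$. In particular, $\pi$ is a probability distribution. Draw $J$ from $\pi$, and let $S=(u_i)_{i\in J}$.

Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $M_I$; they lie in $[0,1]$. The operator associated with the complement of $I$ has eigenvalues $1-\nu_j$. Lemma 3.2 therefore gives
$$\mathbb P(J\cap I\ne\emptyset)\ge\frac\theta d\sqrt{\nu_1\operatorname{tr}M_I},\qquad\theta=\min\{k,\sqrt d\}.$$

By homogeneity, assume that $f=(v|\cdot)$ for a unit vector $v$. Then $\max_K|f|\le1$. The numbers $t_i=|f(u_i)|\in[0,1]$ satisfy $\sum_i\alpha_it_i^2=1$. Since $\operatorname{tr}M_I=\sum_{i\in I}\alpha_i$ and $\nu_1\ge(M_Iv|v)=\sum_{i\in I}\alpha_it_i^2$, the Cauchy-Schwarz inequality yields
$$\mathbb P(J\cap I\ne\emptyset)\ge\frac\theta d\sum_{i\in I}\alpha_it_i.$$
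Apply this to $I=\{i\mid t_i>\tau\}$ and integrate:
$$\mathbb E\max_{i\in J}t_i\ge\frac\theta d\int_0^1\sum_{i:\,t_i>\tau}\alpha_it_i\,d\tau=\frac\theta d\sum_i\alpha_it_i^2=\frac\theta d.\qquad\square$$

**Theorem 3.2.** *Let $A$ be admissible and span a space of dimension at most $q$. Then:*

(i) $\gamma_k(A)\le\max\{q/k,\sqrt q\}$;

(ii) $\gamma_k(A)\le2+(1+2k^{-1/3})\max\{(q+1)/k,\sqrt{q+1}/2\}$;

(iii) *$\gamma_k(A)\le\gamma$ whenever $3\le\gamma\le\sqrt q$ and $k\ge\gamma^{24q/\gamma^2}$.*

*Proof.* (i) Apply Proposition 3.2 to $K=A$.

(ii) Apply Lemma 2.2 to $\{(1,y)\mid y\in A\}$, whose span has dimension $d\le q+1$. The weights $\alpha_i/d$ define a random point $y$ of $A$. Let $S$ consist of $k$ independent copies of it.

Fix $c^*\in\Lambda$ and put $\zeta=-\langle c^*,y\rangle/h_A(c^*)\in[0,1]$. Let $m$ and $\sigma^2$ be the mean and variance of $\zeta$, and let $\rho=\mathbb E\,h_S(c^*)/h_A(c^*)$. Then $\rho\ge m$. Since $\zeta-m$ is a linear function of $(1,y)$, (2.4) gives
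$$(1-\rho)^2\le(1-m)^2\le(q+1)\sigma^2.\tag{3.4}$$
In particular $m>0$, and so $\rho>0$.

For $\tau\in[0,1]$, put $p=\mathbb P(\zeta>\tau)$, $\psi=1-(1-p)^k$ and $\kappa=\operatorname{Cov}(\zeta,\mathbf 1_{\{\zeta>\tau\}})$. Then
$$\rho=\int_0^1\psi\,d\tau,\qquad\sigma^2=\int_0^1\kappa\,d\tau,\qquad\psi\ge\frac{kp}{1+kp},\qquad\kappa\le\min\{p,\sigma\sqrt{p(1-p)}\}.$$
Set $\delta=k^{-1/3}$. If $p=0$, then $\kappa=\psi=0$. If $0<kp\le\delta$, then $\kappa/\psi\le p+1/k\le(1+\delta)/k$. If $kp>\delta$, then
$$\frac\kappa\psi\le\frac\sigma2+\frac\sigma{k\sqrt p}\le(1+2\delta)\frac\sigma2.$$
Integration gives $\sigma^2\le(1+2\delta)\max\{1/k,\sigma/2\}\,\rho$.

If $\rho=1$, there is nothing to prove. Otherwise (3.4) yields
$$\frac1\rho-2\le\frac{(1-\rho)^2}{\rho}\le(1+2\delta)\max\Big\{\frac{q+1}k,\frac{\sqrt{q+1}}2\Big\}.$$
As $c^*$ was arbitrary, (ii) follows.

(iii) Following [2], take $m=\lceil5q/\gamma^2\rceil\le6q/\gamma^2$. The tensors $y^{\otimes m}$, $y\in A$, span a space of dimension
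$$d\le\binom{q+m-1}{m}\le\big(3(1+q/m)\big)^m\le\gamma^{2m}.$$
Lemma 2.2 selects a set $S$ of at most $d^2\le\gamma^{4m}\le k$ points of $A$. Since $\langle c^*,y\rangle^m$ is linear in $y^{\otimes m}$, (2.4) gives $h_A^{2m}\le d\,h_S^{2m}$. Thus $h_A\le\gamma h_S$. $\square$

### 3.3. Sharpness of the Bounds

Let $\Gamma(k,q)$ be the supremum of $g_k(\bar x)$ over all regular problems with $Y=\mathbb R^q$ and all strict minimal solutions with admissible values. Let $\Gamma_{\rm lin}(k,q)\le\Gamma(k,q)$ be the same supremum over regular linear problems with $C=\mathbb R^q_+$. For this cone we take $\tilde c=\mathbf 1=(1,\dots,1)$.

A *$(q,N,\varepsilon)$-packing* is a family of $N$ distinct subsets of $\{1,\dots,q\}$ of a common size $s\ge1$, any two of which share at most $\varepsilon s$ elements. The following constructions are classical; for (b), see [12].

**Lemma 3.3.** *The following packings exist:*

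(a) *a $(q,q,0)$-packing;*

(b) *a $(q,p^{r+1},r/p)$-packing, for every prime $p\le\sqrt q$ and integer $1\le r<p$;*

(c) *a $(q,N,2/p)$-packing with $\ln N\ge(q-p)/(3p^2)$, for every integer $p\ge2$.*

*Proof.* For (a), take the singletons. For (b), take the graphs in $\mathbb F_p^2$ of the polynomials of degree at most $r$.

For (c), one set suffices if $q<p$. Otherwise put $s=\lfloor q/p\rfloor$. Choose a maximal family of maps $\{1,\dots,s\}\to\{1,\dots,p\}$, any two of which agree in fewer than $2s/p$ places. Every map agrees with some member in at least $2s/p$ places. By the Chernoff bound, each member accounts for a fraction at most $\exp(-s/(3p))$ of all maps. Hence $\ln N\ge s/(3p)$, and the graphs of the members form the required packing. $\square$

**Lemma 3.4.** *Each packing in Lemma 3.3 gives $\Gamma_{\rm lin}(k,q)\ge(\varepsilon+k/N)^{-1}$.*

*Proof.* Denote its sets by $E_1,\dots,E_N$, and put
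$$A=-\operatorname{conv}\{\varepsilon\mathbf 1,\mathbf 1_{E_1},\dots,\mathbf 1_{E_N}\},\qquad v_i^*=\mathbf 1_{E_i}/s\in\Lambda.$$
The polytope $A$ is admissible, since either $\varepsilon>0$ or the sets cover $\{1,\dots,q\}$. Also $h_A(v_i^*)=1$.

If a convex representation of $y\in A$ gives weight $\beta_i$ to $-\mathbf 1_{E_i}$, then $|\langle v_i^*,y\rangle|\le\varepsilon+\beta_i$. Consequently $\sum_ih_S(v_i^*)\le\varepsilon N+k$ for every $S\in A^k$. Apply Lemma 3.1 with $T$ finite and $\mu$ uniform on the $v_i^*$. $\square$

**Theorem 3.3.** *The following statements hold for both $\Gamma$ and $\Gamma_{\rm lin}$.*

(i) *If $k\le\sqrt q$, then $\Gamma(k,q)=q/k$.*

(ii) *If $q\to\infty$ and $k=o(q)$, then $\Gamma(k,q)=(1+o(1))\max\{q/k,\sqrt q/2\}$.*

(iii) *Fix $a\ge1$. For all sufficiently large $q$ and all $\sqrt q\le k\le q^a$,*
$$\frac{\sqrt q}{2a+4}\le\Gamma(k,q)\le\sqrt q.$$

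(iv) *For $3\le\gamma\le\sqrt q$, the least $k$ with $\Gamma(k,q)\le\gamma$ satisfies*
$$\frac1{3\gamma}\exp\Big(\frac q{75\gamma^2}\Big)\le k\le\Big\lceil\exp\Big(\frac{24q\ln\gamma}{\gamma^2}\Big)\Big\rceil.$$

*Proof.* The upper bounds follow from Theorems 3.1 and 3.2. For (ii), use Theorem 3.2(i) when $k\le\sqrt q$ and Theorem 3.2(ii) otherwise.

For the lower bounds we apply Lemma 3.4. Packing (a) gives $q/k$, which proves (i).

Let $p$ be the largest prime not exceeding $\sqrt q$. By the prime number theorem, $p=(1-o(1))\sqrt q$. Packing (b) gives
$$\Gamma_{\rm lin}(k,q)\ge\frac p{r+k/p^r}.$$
The choice $r=2$ completes (ii). For (iii), take $r=\lceil2a\rceil+1$. Then $r+1<2a+3$, and $k\le p^r$ for large $q$.

For (iv), use packing (c) with $p=\lceil4\gamma\rceil\le5\gamma$. Here $\varepsilon\le1/(2\gamma)$, so a gap at most $\gamma$ forces $k\ge N/(2\gamma)$. The claim follows from $\ln N\ge q/(75\gamma^2)-1/12$. $\square$

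The exponents in (iv) differ by a factor of order $\ln\gamma$, which we do not remove.

**Example 3.1.** The gap $q/k$ already occurs with $q+1$ variables. Let $k\le\beta\le q$, $C=D=\mathbb R^q_+$ and $\Delta=\operatorname{conv}\{e_1,\dots,e_q\}$. For $x=(t,u)\in\mathbb R\times\mathbb R^q$, put
$$F(x)=-t\Delta-u\ \ (t\ge0),\qquad G(x)=\{-u\},\qquad H(x)=\Big\{\beta t+\sum_ju_j-\beta\Big\},$$
with $F(x)=\emptyset$ for $t<0$. This problem is regular and linear.

On $\Omega\cap\operatorname{dom}F$, the average of $h_{F(x)}(e_j)$ over $j$ is $t+\beta(1-t)/q\le1$. Thus $\bar x=(1,0)$ is a strict minimal solution with value $A=-\Delta$. If $\beta<q$, no other feasible point even satisfies $F(x)\preceq F(\bar x)$.

For $S\in A^k$ and $\lambda<\beta/k$, the coordinatewise maximum of the points $-\lambda\bar y_i$ has coordinate sum less than $\beta$. Hence some feasible $(0,u)$ satisfies $F(0,u)\prec\lambda S$. For $\lambda=\beta/k$, choose
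$$\bar y_i=-e_i,\qquad c_i^*=e_i,\qquad d^*=\sum_{j>k}e_j,\qquad w^*=1.$$
The left side of (3.1) is then at least $(\beta-k)t\ge0$. Therefore $g_k(\bar x)=\beta/k$.

## 4. DUALITY

We now transfer the gaps to Mond-Weir and Wolfe duals, and then consider arbitrary dual problems.

### 4.1. Mond-Weir and Wolfe type duality

Call $\xi=(x',y',z',w',c^*,d^*,w^*)$ *stationary* if
$$y'\in F_+(x')^k,\quad z'\in G(x'),\quad w'\in H(x'),\quad c^*\in(C^+)^k,\quad d^*\in D^+,\quad w^*\in W^*,$$
the normalization $\sum_i\langle c_i^*,\tilde c\rangle=1$ holds, and
$$\sum_i\langle c_i^*,y_i\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\quad\forall(y,z,w)\in D\Phi(x',y',z',w')(X).$$
Put $\tau(\xi)=\langle d^*,z'\rangle+\langle w^*,w'\rangle$. The $k$-point duals are
$$(D^k_{MW}):\quad\preceq\text{-}\max\ L(\xi)=F(x')\quad\text{s.t. }\xi\text{ is stationary},\ \tau(\xi)\ge0,$$
$$(D^k_W):\quad\preceq\text{-}\max\ L(\xi)=F(x')+\tau(\xi)\tilde c\quad\text{s.t. }\xi\text{ is stationary}.$$
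For $k=1$ and $\tilde c\in\operatorname{int}C$, their feasible sets contain those of the duals in [16], up to normalization. Indeed, the joint derivative is contained in the product of the separate derivatives.

The *marked points* of $\xi$ form the set $V(\xi)=\{y_i'\}_{i\le k}$ for $(D_{MW}^k)$, and $V(\xi)=\{y_i'+\tau(\xi)\tilde c\}_{i\le k}$ for $(D_W^k)$. In both cases $L(\xi)\preceq V(\xi)$.

**Proposition 4.1.** (Weak duality) *Let $(P)$ be regular, $x\in\Omega$, and $\xi$ feasible for either dual. Then $F(x)\not\prec V(\xi)$, and hence $F(x)\not\prec L(\xi)$.*

*Proof.* By (2.3), applied with $z=w=0$, all $y_i\in F(x)$ satisfy $\sum_i\langle c_i^*,y_i-y_i'\rangle\ge\tau(\xi)$. If $F(x)\prec V(\xi)$, suitable $y_i$ make this sum negative in the Mond-Weir case and less than $\tau(\xi)$ in the Wolfe case. Both are impossible. $\square$

At a strict minimal solution with admissible value $A$, define the *duality gap* of either dual as
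$$\inf\{\lambda>0\mid\lambda A\preceq V(\xi)\text{ for some feasible }\xi\}.$$
Replacing $V(\xi)$ by $L(\xi)$ can only increase this number. Our lower bounds therefore hold for both versions, while the upper bounds concern the marked points.

**Theorem 4.1.** (Strong duality and its gap) *Let $(P)$ be regular, and let $\bar x$ be a strict minimal solution with admissible value $A$. For either dual:*

(i) *the duality gap is at least $g_k(\bar x)$;*

(ii) *it equals $g_k(\bar x)$ and is attained if $(P)$ is linear, or $\Omega$ is weakly compact, or $g_k(\bar x)=1$;*

(iii) *some feasible $\xi$ satisfies $L(\xi)+C=F_+(\bar x)$ if and only if $g_k(\bar x)=1$.*

*Proof.* (i) If $\lambda A\preceq V(\xi)$, there is $S\in A^k$ with $\lambda S\preceq V(\xi)$. By Proposition 4.1, no $x\in\Omega$ satisfies $F(x)\prec\lambda S$. Proposition 3.1 gives $\lambda\ge g_k(\bar x)$.

(ii) Put $\lambda=g_k(\bar x)$, and take $S$ and normalized multipliers satisfying (3.1). For $0<t<\lambda$, Proposition 3.1 gives $(tS,0,0)\in R$. We claim that $(\lambda S,0,0)\in\Phi(x')$ for some $x'$.

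- If $\lambda=1$, take $x'=\bar x$.
- If $(P)$ is linear, then $R$ is a polyhedron and hence closed.
- If $\Omega$ is weakly compact, the sets $\{x\in\Omega\mid tS\subset F_+(x)\}$, $t<\lambda$, are nonempty, closed, convex and nested. They have a common point $x'$, and $F_+(x')$ is closed.

Choose $z'\in G(x')\cap(-D)$, $w'=0$ and $y'=\lambda S$. Substitution in (3.1) gives $\langle d^*,z'\rangle\ge0$, and thus $\langle d^*,z'\rangle=0$. By (2.3), the resulting $\xi$ is stationary, with $\tau(\xi)=0$. It is feasible for both duals, and $V(\xi)=\lambda S\subset\lambda A$.

(iii) If $g_k(\bar x)=1$, the construction in (ii) gives $L(\xi)=F(\bar x)$. Conversely, $L(\xi)+C=F_+(\bar x)$ implies $A\preceq V(\xi)$, and (i) applies. $\square$

**Remark 4.1.** Combine Theorem 3.1, Corollary 3.1(i) and Theorem 4.1(iii). Strong duality with equal values holds at all strict minimal solutions with admissible value $A$, in all regular problems, if and only if $A+C=\operatorname{conv}S+C$ for some $S\in A^k$. For $k=1$ this means that $A$ has an ideal point. Moreover, Theorem 3.3 describes the worst duality gap of both duals over regular linear problems.

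### 4.2. Arbitrary dual problems

Let $C=\mathbb R^q_+$. A *dual scheme of length $\ell$* consists of

- a set $\Xi$ of at most $2^\ell$ certificates;
- a subset $\Xi_P\subset\Xi$ of feasible certificates for each regular linear problem $(P)$;
- a subset $\Xi^B\subset\Xi$ for each admissible polytope $B$.

The only requirement is weak duality: if $\Xi_P\cap\Xi^B\ne\emptyset$, then no feasible $x$ of $(P)$ satisfies $F(x)\prec B$. No computability or convexity is imposed on these subsets.

Call an admissible polytope $A$ *normalized* if $A\subset[-1,0]^q$ and $-\mathbf 1/q\in A+C$. The scheme *achieves the gap* $\gamma\ge1$ if $\Xi_P\cap\Xi^{\gamma A}\ne\emptyset$ whenever $(P)$ has a strict minimal solution with normalized value $A$.

**Theorem 4.2.** (i) *Some scheme of length $O(q^{3/2}\log q)$ achieves the gap $\sqrt q+1$.*

(ii) *Fix $a\ge1$. For sufficiently large $q$, no scheme of length at most $q^a$ achieves a gap below $\sqrt q/(2a+5)$.*

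(iii) *Every scheme achieving the gap $\gamma$ satisfies*
$$\ell+1\ge\frac1{120\gamma^2}\exp\Big(\frac q{108\gamma^2}\Big).$$

*Proof.* (i) Put $k=\lceil\sqrt q\rceil$, and let $\Xi$ consist of the $k$-tuples of points of $q^{-1}\mathbb Z^q\cap[-\sqrt q-1,0]^q$. Let $V\in\Xi_P$ mean that no feasible $x$ has $F(x)\prec V$, and let $V\in\Xi^B$ mean that $B\preceq V$. Weak duality is immediate.

At a strict minimal solution with normalized value $A$, Theorems 3.1 and 3.2(i) give $S\in A^k$ such that no feasible $x$ has $F(x)\prec\sqrt q\,S$. Round the coordinates of $\sqrt q\,S$ down to the grid. The resulting tuple lies in $\Xi_P$. It also lies in $\Xi^{(\sqrt q+1)A}$, because $-\mathbf 1/q\in A+C$.

For the lower bounds, let $E_1,\dots,E_N$ be a $(q,N,\varepsilon)$-packing with $1/q\le\varepsilon\le1$. Let $I_1,\dots,I_{N'}$ be an $(N,N',\varepsilon')$-packing. We claim that a scheme achieving the gap $\gamma$ satisfies
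$$\gamma(\varepsilon+\varepsilon')<1\ \Longrightarrow\ 2^\ell\ge N'.\tag{4.1}$$

Define the normalized polytopes
$$A_j=-\operatorname{conv}\big(\{\varepsilon\mathbf 1\}\cup\{\mathbf 1_{E_i}\mid i\in I_j\}\big).$$
Let $\mu_j$ be uniform on the vectors $v_i^*=\mathbf 1_{E_i}/|E_i|$, $i\in I_j$. Let $(P_j)$ be the linear problem of Lemma 3.1 associated with $A_j$ and $\mu_j$, and choose $\xi_j\in\Xi_{P_j}\cap\Xi^{\gamma A_j}$.

The number $h_{A_l}(v_i^*)$ equals $1$ for $i\in I_l$ and is at most $\varepsilon$ otherwise. Thus, for $l\ne j$,
$$\int h_{\gamma A_l}\,d\mu_j\le\gamma(\varepsilon+\varepsilon')<1=\int h_{A_j}\,d\mu_j.$$
By (3.2), some feasible point of $(P_j)$ satisfies $F(x)\prec\gamma A_l$. Weak duality gives $\xi_j\notin\Xi^{\gamma A_l}$, so $\xi_j\ne\xi_l$. This proves (4.1).

(ii) Take the first packing from Lemma 3.3(b), with $p$ the largest prime not exceeding $\sqrt q$ and $r=\lceil2a\rceil+2$. Take the second from Lemma 3.3(c), with parameter $2p$. For large $q$,
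$$\ln N'\ge\frac{p^{r+1}-2p}{12p^2}>q^a.$$
Hence (4.1) forces $\gamma\ge p/(r+1)$. Since $r+1<2a+4$ and $p=(1-o(1))\sqrt q$, the assertion follows.

(iii) Put $p=\lceil5\gamma\rceil\le6\gamma$. If $q<p$, the right side of the asserted inequality is below $1$. Otherwise take both packings from Lemma 3.3(c) with parameter $p$. Since $4\gamma/p<1$, (4.1) gives
$$\ell\ge\ln N'\ge\frac N{108\gamma^2}-\frac1{15},\qquad N\ge\exp\Big(\frac q{108\gamma^2}-\frac1{15}\Big).$$
It remains to note that $108\exp(1/15)<120$. $\square$
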